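# Finite-copy risk for thermal polynomial energies through second quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr determined how well the energy $\operatorname{Tr}\rho f(b)^\dagger f(b)$ of a known homogeneous polynomial $f$ of degree $n$ can be estimated from $N$ copies of a centered thermal Gaussian state with unknown occupation covariance $A\succeq aI$, $a>0$. We give a shorter, self-contained proof of his main theorems. On each photon-number sector, his observable and the state both lie in the span of the second-quantized $d\times d$ matrices. The exact variance is then a Taylor coefficient of one rank-two determinant, and optimality among globally unbiased measurements follows by comparing coefficients of a power series. For arbitrary bias and relative squared loss, one Cauchy–Schwarz inequality supplies all the worst-polynomial minimax lower bounds. This includes the critical limit $1-e^{-\lambda}$ when $n\to\infty$ and $(1+a^{-1})n^2/N\to\lambda\in(0,\infty)$, for which $a$ no longer has to be fixed. The same calculations cover standard heterodyne detection.

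**Keywords.** Quantum estimation; thermal Gaussian states; second quantization; unbiased estimation; minimax risk.

**MSC 2020.** 62F10, 62C20, 81P50.

## 1 Introduction

Factorial photon moments and intensity correlations of thermal light have the form $\operatorname{Tr}\rho f(b)^\dagger f(b)$ for a homogeneous polynomial $f$. Suppose that $f$ is known, that the occupation covariance is unknown but bounded below by $aI$, and that $N$ copies may be measured jointly. Schubr [14] found an observable $T_f$ with the least variance among globally unbiased measurements, at every allowed covariance, and he computed that variance. He also showed that when bias is permitted, the relative risk for the hardest polynomial is controlled by $x=(1+a^{-1})n^2/N$.

We reprove these results in full. The main observation concerns the operator $\Gamma_m(B)$ that a $d\times d$ matrix $B$ induces on the $m$-photon sector. The state is a multiple of some $\Gamma_m(Q)$, the observable is a linear combination of the $\Gamma_m(B)$, and $\Gamma_m$ is multiplicative. So the product of state and observable stays in the same span. Moments of $T_f$ then become determinants, and $T_f$ is uncorrelated with every unbiased estimator of zero.

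**Earlier work and what is added here.** The problem, the estimators, the theorems, the shrinkage upper bound and the use of one mode for lower bounds are due to [14], which has the only earlier proof known to us. No result of that paper is assumed below. The two proofs compare as follows.

| Result | Proof in [14] | Proof here |
|---|---|---|
| Exact variance | Average over a sphere; count of Wick pairings among four groups | One determinant and the binomial series |
| Unbiased optimality | Unitary averaging of the competitor; coherent symbols; Wishart completeness; cutoffs and trace-norm estimates; operator Jensen inequality | A power series that vanishes on an interval; one completed square |
| Minimax lower bounds | Two testing arguments; a truncated Beta prior with posterior and trigamma asymptotics | One Cauchy–Schwarz inequality, used once and then repeatedly |

The tools are classical. Second quantization is textbook material [4], and the generating function in Section 3.2 has the form of Kibble's bivariate gamma transform [10]. Proving optimality through orthogonality to unbiased estimators of zero goes back to Lehmann and Scheffé [11] and Rao [13]. The completed square for a quantum measurement is standard [8]. Tsuda [15] proved optimality of observables for displaced Gaussian states by relating them to derivatives of the state, and Section 4 is close in spirit to his method. Dasgupta, Warsi and Chatterjee [3] use spanning by tensor powers to prove uniqueness of quantum U-statistics.

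The inequality of Section 5 is the Hammersley–Chapman–Robbins change of measure [6, 2], and its single use follows the constrained risk inequality of Brown and Low [1]. Its iteration is a finite-difference form of the Hodges–Lehmann minimax argument [7]; a chain of such inequalities also occurs in [9]. Quantum bounds of this type appear in [5], and the thermal likelihood-ratio moment that we need is computed in [12].

The new proofs give a little more than the original statements. The optimal unbiased measurement is unique, the constant in the uniform lower bound improves, and the critical limit holds with a varying floor and also for heterodyne records.

**Proof route.** Section 2 states the results. Section 3 represents $T_f$ and computes its variance, and Section 4 proves its optimality. Section 5 treats biased estimators. Section 6, which the main theorems do not need, adapts the argument to heterodyne detection. Section 7 gives an example.

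## 2 Model and main results

Fix integers $d,n,N\ge1$ and a known floor $a>0$, and put $\gamma=1+a^{-1}$. Let $f(z)=\sum_{I\in[d]^n}c_Iz_{i_1}\cdots z_{i_n}$, where the tensor $c$ is symmetric and nonzero. The one-copy state on $d$ modes and the target are

$$\rho_A=\int_{\mathbb C^d}|z\rangle\langle z|\,d\,\mathrm{CN}(0,A)(z),\qquad F_f(A)=\operatorname{Tr}\rho_Af(b)^\dagger f(b). \tag{1}$$

Here $|z\rangle$ is a coherent state and $\mathrm{CN}(0,A)$ is the circular Gaussian law with $\mathbb E zz^*=A$. We call $A$ *allowed* if $A\succeq aI$.

An *estimator* is a POVM $M$ on $\mathbb R$ applied to $\rho_A^{\otimes N}$, with outcome $Y$. This covers every collective measurement followed by a randomized real decision. Its *risk* is $\mathbb E_A(Y/F_f(A)-1)^2$. It is *unbiased* if $Y$ is integrable with mean $F_f(A)$ at every allowed $A$.

Let $b_{i,r}$ annihilate a photon in mode $i$ of copy $r$, and write $(N)^{\overline k}=N(N+1)\cdots(N+k-1)$. Schubr's observable is

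$$T_f=\frac{n!}{(N)^{\overline n}}\sum_{\boldsymbol r\in[N]^n}C_{\boldsymbol r}^\dagger C_{\boldsymbol r},\qquad C_{\boldsymbol r}=\sum_Ic_I\,b_{i_1,r_1}\cdots b_{i_n,r_n}. \tag{2}$$

It preserves total photon number, so it is a direct sum of positive semidefinite matrices $T_m$ on the finite-dimensional $m$-photon sectors $\mathcal F_m$. We also write $T_f$ for its spectral measurement. The operators $C_{\boldsymbol r}$ depend on $f$ but not on the choice of orthonormal mode basis.

In a mode basis where $A=\operatorname{diag}(\nu_1,\dots,\nu_d)$, with $c$ expressed in that basis, define

$$w_I=c_I\sqrt{\nu_{i_1}\cdots\nu_{i_n}},\qquad \psi=\frac{w}{\|w\|},\qquad R_k=\operatorname{Tr}_{n-k}|\psi\rangle\langle\psi|,\qquad D=I+A^{-1}. \tag{3}$$

Finally, put

$$\beta_k=\binom nk^2\frac{k!}{(N)^{\overline k}},\qquad S=\sum_{k=1}^n\beta_k\gamma^k,\qquad x=\frac{\gamma n^2}{N}.$$

**Theorem 2.1 (Exact variance).** *The observable $T_f$ is unbiased and has finite second moment. At every allowed $A$,*

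$$\frac{\operatorname{Var}_A(T_f)}{F_f(A)^2}=\sum_{k=1}^n\beta_k\operatorname{Tr}\big(R_k^2D^{\otimes k}\big)\le S. \tag{4}$$

*The bound $S$ is attained for $d=1$, $f(z)=z^n$, $A=a$.*

**Theorem 2.2 (Unbiased optimality).** *Every unbiased estimator satisfies $\operatorname{Var}_A(Y)\ge\operatorname{Var}_A(T_f)$ at every allowed $A$, where the left side may be infinite. If equality holds at one allowed $A$, the estimator is the spectral measurement of $T_f$.*

The minimax risk for the hardest polynomial is

$$\mathcal R(N,n,a)=\sup_{d\ge1}\ \sup_{f\ne0}\ \inf_M\ \sup_{A\succeq aI}\ \mathbb E_A\Big(\frac{Y}{F_f(A)}-1\Big)^2, \tag{5}$$

where $f$ is homogeneous of degree $n$. Restricting $M$ to unbiased estimators defines $\mathcal R_{\rm ub}$.

**Theorem 2.3 (Minimax bounds).** *For all $N,n\ge1$ and $a>0$, we have $\mathcal R_{\rm ub}=S$ and*

$$\frac{\min(1,x)}{36}\le\frac{x}{(5+\sqrt x)^2}\le\mathcal R\le\frac S{1+S}\le1-e^{-x}\le\min(1,x). \tag{6}$$

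*The estimator $T_f/(1+S)$ has risk at most $S/(1+S)$ at every allowed $A$.*

The lower constant in [14] is $7/2304$, which is smaller than $1/36$.

**Theorem 2.4 (Phases and critical limit).** *Along any sequence of triples $(N,n,a)$:*

1. *$\mathcal R\to0$ if and only if $x\to0$;*
2. *if $x\to\infty$, then $\mathcal R\to1$;*
3. *if $n\to\infty$ and $x\to\lambda\in(0,\infty)$, then $\mathcal R\to1-e^{-\lambda}$.*

## 3 Second quantization and the exact risk formula

### 3.1 The state and the observable in one family

Identify the one-photon space with the $d\times N$ complex matrices, with inner product $\langle W,Z\rangle=\operatorname{Tr}W^*Z$. The sector $\mathcal F_m$ is its $m$th symmetric power. It is spanned by the vectors $Z^{\otimes m}$, and $b_{i,r}Z^{\otimes m}=\sqrt m\,z_{ir}Z^{\otimes(m-1)}$.

For a complex $d\times d$ matrix $B$, let $\Gamma_m(B)$ be the restriction of $(B\otimes I_N)^{\otimes m}$ to $\mathcal F_m$. Thus $\Gamma_m(B)Z^{\otimes m}=(BZ)^{\otimes m}$, and the entries of $\Gamma_m(B)$ are homogeneous polynomials of degree $m$ in those of $B$. We use three standard facts:

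$$\Gamma_m(B)\Gamma_m(B')=\Gamma_m(BB'), \tag{7}$$

$$\sum_{m\ge0}\operatorname{Tr}\Gamma_m(B)=\det(I-B)^{-N}\qquad(\|B\|<1), \tag{8}$$

$$\rho_A^{\otimes N}=\bigoplus_{m\ge0}\rho_m,\qquad\rho_m=\det(I-Q)^N\,\Gamma_m(Q),\qquad Q=A(I+A)^{-1}. \tag{9}$$

The first is immediate. For (8), put $B$ in triangular form and sum a geometric series for each of the $dN$ modes. The convergence is locally uniform, because $\|\Gamma_m(B)\|\le\|B\|^m$ and $\dim\mathcal F_m$ grows polynomially. For (9), diagonalize $A$. Each mode is then in the one-mode thermal state $\sum_k(1-q)q^k|k\rangle\langle k|$ with $q=\nu_i/(1+\nu_i)$.

Tensor powers span the symmetric tensors, and complex scalars have $n$th roots. Hence $c=\sum_ju_j^{\otimes n}$ for finitely many vectors $u_j\in\mathbb C^d$. List the matrices $\overline{u_j}\,u_l^{\mathsf T}$, over all pairs $(j,l)$, as $X_1,X_2,\dots$. Each has rank at most one, and

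$$\overline c\,c^{\mathsf T}=\sum_pX_p^{\otimes n}. \tag{10}$$

We write $[s^n]$ for the coefficient of $s^n$.

**Lemma 3.1.** *For every $m\ge0$,*

$$T_m=\frac{(n!)^2}{(N)^{\overline n}}\sum_p[s^n]\,\Gamma_m(I+sX_p). \tag{11}$$

*Proof.* Both sides vanish if $m<n$. Otherwise compare their matrix elements between $W^{\otimes m}$ and $Z^{\otimes m}$. Let $C_{\boldsymbol r}(Z)$ denote $C_{\boldsymbol r}$ with $z_{ir}$ in place of $b_{i,r}$. By (10),

$$\sum_{\boldsymbol r}\overline{C_{\boldsymbol r}(W)}\,C_{\boldsymbol r}(Z)=\sum_p\langle W,X_pZ\rangle^n.$$

So $\sum_{\boldsymbol r}C_{\boldsymbol r}^\dagger C_{\boldsymbol r}$ has matrix element $n!\binom mn\langle W,Z\rangle^{m-n}\sum_p\langle W,X_pZ\rangle^n$. The matrix element of $\Gamma_m(I+sX_p)$ is $(\langle W,Z\rangle+s\langle W,X_pZ\rangle)^m$, and the binomial theorem gives (11). $\square$

### 3.2 One determinant gives both moments

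*Proof of Theorem 2.1.* Work in an eigenbasis of $A$. Since $(I-Q)^{-1}Q=A$, equations (7)–(9) give, for small complex $E$,

$$\sum_m\operatorname{Tr}\rho_m\Gamma_m(I+E)=\det(I-AE)^{-N}.$$

Take $I+E=(I+sX)(I+s'X')$, with $X$ and $X'$ of rank at most one. In $AE$ the variable $s$ multiplies a matrix of rank at most one, so the determinant is affine in $s$. It is likewise affine in $s'$. Its only monomials are therefore $1,s,s',ss'$, and their coefficients can be read from

$$\det(I-B)=1-\operatorname{Tr}B+\tfrac12\big((\operatorname{Tr}B)^2-\operatorname{Tr}B^2\big)+O(\|B\|^3).$$

With $\alpha=\operatorname{Tr}AX$, $\alpha'=\operatorname{Tr}AX'$ and $\kappa=\operatorname{Tr}AX(I+A)X'$, the result is

$$\sum_m\operatorname{Tr}\rho_m\Gamma_m(I+sX)\Gamma_m(I+s'X')=\big\{(1-s\alpha)(1-s'\alpha')-ss'\kappa\big\}^{-N}. \tag{12}$$

The series converges uniformly for small complex $s,s'$, so Taylor coefficients may be taken term by term.

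*First moment.* Set $s'=0$ and use $[s^n](1-s\alpha)^{-N}=(N)^{\overline n}\alpha^n/n!$. Lemma 3.1 gives

$$\mathbb E_AT_f=n!\sum_p\alpha_p^n,\qquad\alpha_p=\operatorname{Tr}AX_p.$$

This does not depend on $N$, and for $N=1$ the observable is $f(b)^\dagger f(b)$. Hence $T_f$ is unbiased.

*Second moment.* The binomial series expands the right side of (12) as

$$\sum_{k\ge0}\frac{(N)^{\overline k}}{k!}(ss'\kappa)^k(1-s\alpha)^{-N-k}(1-s'\alpha')^{-N-k}.$$

Since $[s^{n-k}](1-s\alpha)^{-N-k}=(N)^{\overline n}\alpha^{n-k}/\big((N)^{\overline k}(n-k)!\big)$, its coefficient of $s^ns'^n$ is

$$\Big(\frac{(N)^{\overline n}}{n!}\Big)^2\sum_{k=0}^n\beta_k(\alpha\alpha')^{n-k}\kappa^k.$$

Writing $\kappa_{pp'}=\operatorname{Tr}AX_p(I+A)X_{p'}$, we obtain from Lemma 3.1 the finite value

$$\mathbb E_AT_f^2=(n!)^2\sum_{k=0}^n\beta_k\sum_{p,p'}(\alpha_p\alpha_{p'})^{n-k}\kappa_{pp'}^k. \tag{13}$$

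*The sums over $p$ and $p'$.* Put $\widetilde X_p=A^{1/2}X_pA^{1/2}$. Then $\alpha_p=\operatorname{Tr}\widetilde X_p$ and $\kappa_{pp'}=\operatorname{Tr}\widetilde X_pD\widetilde X_{p'}$. By (10), $\sum_p\widetilde X_p^{\otimes n}=\overline w\,w^{\mathsf T}$. Tracing out $n-k$ factors gives

$$\sum_p\alpha_p^{n-k}\widetilde X_p^{\otimes k}=\|w\|^2\,\overline{R_k}, \tag{14}$$

where the bar denotes entrywise conjugation. The case $k=0$ shows that $F_f(A)=n!\|w\|^2$. Because $D$ is real, the inner sum in (13) equals

$$\|w\|^4\operatorname{Tr}\big(\overline{R_k}\,D^{\otimes k}\,\overline{R_k}\big)=\|w\|^4\operatorname{Tr}\big(R_k^2D^{\otimes k}\big).$$

Dividing (13) by $F_f(A)^2$ and removing the term $k=0$, which equals one, proves the identity in (4). The bound follows from $D\preceq\gamma I$ and $\operatorname{Tr}R_k^2\le1$. Both are equalities when $d=1$ and $A=a$. $\square$

## 4 Unbiased optimality at every covariance

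*Proof of Theorem 2.2.* Let $M$ be unbiased, and fix an allowed $A$. We may assume $\mathbb E_AY^2<\infty$. Let $M_m$ be the compression of $M$ to $\mathcal F_m$, which is a POVM on that space. By (9), the law of $Y$ is $\sum_m\operatorname{Tr}\rho_mM_m(\cdot)$. Each $\rho_m$ is a positive definite matrix, so the matrix integrals $\int y^2M_m(dy)$ and $\int y\,M_m(dy)$ converge. Define the Hermitian matrices

$$U_m=\int y\,M_m(dy)-T_m.$$

They do not depend on the covariance.

*Step 1: unbiasedness holds sector by sector.* We claim that

$$\operatorname{Tr}\Gamma_m(B)U_m=0\qquad\text{for all }m\text{ and all complex }d\times d\text{ matrices }B. \tag{15}$$

Let $\Omega$ be the open set of Hermitian $B$ with $\frac a{1+a}I\prec B\prec I$. Each of its members is the matrix $Q$ of an allowed covariance. If $B\in\Omega$, then $\theta B\in\Omega$ for all real $\theta$ near $1$. Both $Y$ and $T_f$ are integrable and unbiased at the corresponding covariances, so (9) gives

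$$\sum_m\theta^m\operatorname{Tr}\Gamma_m(B)U_m=0,$$

with absolute convergence. A power series that converges to zero on an open interval has zero coefficients. Thus the polynomial $B\mapsto\operatorname{Tr}\Gamma_m(B)U_m$ vanishes on $\Omega$. A real basis of the Hermitian matrices is a complex basis of all matrices, so this polynomial is identically zero. This proves (15).

*Step 2: orthogonality.* By (7), (9) and (11), $\rho_mT_m$ is a scalar multiple of

$$\sum_p[s^n]\,\Gamma_m\big(Q(I+sX_p)\big).$$

So (15) gives $\operatorname{Tr}\rho_mT_mU_m=0$. Complex conjugation gives $\operatorname{Tr}\rho_mU_mT_m=0$.

*Step 3: completing the square.* The matrix

$$G_m=\int(y-T_m)\,M_m(dy)\,(y-T_m)=\int y^2M_m(dy)-T_m^2-T_mU_m-U_mT_m$$

is positive semidefinite. Take its trace against $\rho_m$, apply Step 2, and sum over $m$:

$$\mathbb E_AY^2-\mathbb E_AT_f^2=\sum_m\operatorname{Tr}\rho_mG_m\ge0. \tag{16}$$

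The two means agree, so $\operatorname{Var}_A(Y)\ge\operatorname{Var}_A(T_f)$.

*Uniqueness.* Equality in (16) forces every $G_m$ to vanish. If $\xi$ is a unit eigenvector of $T_m$ with eigenvalue $\tau$, then $\int(y-\tau)^2\langle\xi,M(dy)\xi\rangle=0$. Since $0\preceq M(J)\preceq I$ for every Borel set $J$, it follows that $M(J)\xi=\mathbf 1_J(\tau)\xi$. These eigenvectors span a dense subspace of Fock space, so $M$ is the spectral measure of $T_f$. $\square$

Together with the sharp bound in Theorem 2.1, this proves $\mathcal R_{\rm ub}=S$.

## 5 Minimax bounds with bias and the critical limit

### 5.1 Upper bounds

We shrink as in [14]. By (4), the risk of $T_f/(1+S)$ is at most $(S+S^2)/(1+S)^2=S/(1+S)$. Since $\beta_k\gamma^k\le x^k/k!$, we have $1+S\le e^x$. This proves the upper bounds in (6).

### 5.2 One change of measure

For lower bounds on (5) it is enough to take $d=1$ and $f(z)=z^n$. The parameter is a number $t\ge a$, and the target is $F(t)=n!\,t^n$. Put $\gamma_t=1+t^{-1}$.

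**Lemma 5.1.** *Let $h>0$ and $h^2<\gamma_t$. For every estimator and every function $g$ with $\mathbb E_tg(Y)^2<\infty$,*

$$\big(\mathbb E_{t(1+h)}\,g(Y)\big)^2\le\big(1-h^2/\gamma_t\big)^{-N}\,\mathbb E_t\,g(Y)^2. \tag{17}$$

*Proof.* The states are diagonal in the number basis. We can therefore generate $Y$ by drawing $N$ independent counts $\boldsymbol k$ from $p_t(k)=t^k/(1+t)^{k+1}$ and then drawing from $\langle\boldsymbol k|M(\cdot)|\boldsymbol k\rangle$. The second stage does not involve $t$, so the joint likelihood ratio is that of the counts. For $t'=t(1+h)$, a geometric series gives

$$\sum_k\frac{p_{t'}(k)^2}{p_t(k)}=\frac{t(1+t)}{t(1+t)-(t'-t)^2}=\big(1-h^2/\gamma_t\big)^{-1}.$$

The second moment of the likelihood ratio is the $N$th power of this number. Apply Cauchy–Schwarz. $\square$

Now fix an estimator whose maximal risk over $t\ge a$ is $R$. We may assume $R<1$, since the lower bounds below are trivial otherwise. Let $\mu_t$ and $\sigma_t^2$ be the first and second moments of $Y/F(t)$ under $t$, with $\sigma_t\ge0$. The risk bound reads $\sigma_t^2-2\mu_t+1\le R$. The triangle inequality in $L^2$ and the arithmetic–geometric mean inequality give

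$$1-\sqrt R\le\mu_t\le\sigma_t\le1+\sqrt R,\qquad\mu_t\ge\frac{\sigma_t^2+(1-R)}2\ge\sigma_t\sqrt{1-R}. \tag{18}$$

### 5.3 One step: the uniform bound, consistency and collapse

Apply (17) with $t=a$, $h=\frac12\sqrt{\gamma/N}$ and $g(y)=y/F(a)-1$. By Bernoulli's inequality the constant in (17) is $(1-\frac1{4N})^{-N}\le\frac43$, and $(1+h)^n\ge1+\frac12\sqrt x$. Hence

$$\big(1+\tfrac12\sqrt x\big)\big(1-\sqrt R\big)-1\le(1+h)^n\mu_{a(1+h)}-1\le\tfrac32\sqrt R.$$

Rearranging gives $\sqrt R\ge\sqrt x/(5+\sqrt x)$. The function $x/(5+\sqrt x)^2$ is increasing, and it is at least $x/36$ for $x\le1$. This completes the proof of Theorem 2.3. Parts 1 and 2 of Theorem 2.4 follow directly from (6).

### 5.4 Many steps: the critical limit

Suppose $n\to\infty$ and $x\to\lambda\in(0,\infty)$. By (6), $\limsup\mathcal R\le1-e^{-\lambda}$. For the lower limit, fix an integer $L\ge1$ and put

$$h=\frac xn,\qquad t_j=a(1+h)^j,\qquad\varepsilon=\frac{h^2(1+h)^L}{\gamma},\qquad\eta=(1+h)^{-2n}(1-\varepsilon)^{-N}.$$

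Since $h\to0$ and $\gamma>1$, we have $\varepsilon\to0$. Also $nh=x\to\lambda$ and $N\varepsilon=x(1+h)^L\to\lambda$. Therefore $\eta\to e^{-2\lambda+\lambda}=e^{-\lambda}$.

For $0\le j<L$ we have $\gamma_{t_j}\ge\gamma(1+h)^{-L}$, so $h^2/\gamma_{t_j}\le\varepsilon$. Once $\varepsilon<1$, combining (18) with (17) for $g(y)=y$ gives

$$(1-R)\,\sigma_{t_{j+1}}^2\le\mu_{t_{j+1}}^2\le\eta\,\sigma_{t_j}^2.$$

Multiply these $L$ inequalities. By (18), $\sigma_{t_0}\le2$ and $\sigma_{t_L}\ge1-\sqrt R\ge(1-R)/2$, so

$$(1-R)^{L+2}\le16\,\eta^L. \tag{19}$$

The right side does not depend on the estimator. Consequently

$$\limsup\,(1-\mathcal R)\le\big(16\,e^{-\lambda L}\big)^{1/(L+2)}.$$

Letting $L\to\infty$ gives $\liminf\mathcal R\ge1-e^{-\lambda}$. This proves Theorem 2.4. $\square$

## 6 The heterodyne benchmark

Heterodyning all modes of all copies yields a $d\times N$ matrix $Z$ with independent $\mathrm{CN}(0,V)$ columns, where $V=I+A$. The statistic of [14] is

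$$h_f=e^{-\Delta}\,\frac{n!}{(N)^{\overline n}}\sum_{\boldsymbol r}|C_{\boldsymbol r}(Z)|^2,\qquad\Delta=\sum_{i,r}\partial_{z_{ir}}\partial_{\overline z_{ir}}.$$

Let $\mathcal R_H$ be (5) with the infimum taken over randomized real functions of $Z$. Let $S_H$ and $x_H$ be $S$ and $x$ with $\gamma^2$ in place of $\gamma$.

**Theorem 6.1.** *The statistic $h_f$ is unbiased. At every allowed $A$ it has the least variance among unbiased estimators based on $Z$, and*

$$\frac{\operatorname{Var}_A(h_f)}{F_f(A)^2}=\sum_{k=1}^n\beta_k\operatorname{Tr}\big(R_kD^{\otimes k}R_kD^{\otimes k}\big)\le S_H. \tag{20}$$

*The bound is attained for $d=1$, $A=a$. Moreover, (6) and Theorem 2.4 hold with $\mathcal R_H,S_H,x_H$ in place of $\mathcal R,S,x$.*

*Proof. Variance.* For $X$ of rank at most one, put $\tau=\operatorname{Tr}X$ and $y=\langle Z,XZ\rangle$. Since $X^2=\tau X$, we have $\Delta y^k=k(N+k-1)\tau y^{k-1}$. Therefore

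$$e^{-\Delta}y^n=n!\sum_{k=0}^n\frac{y^k}{k!}\,\frac{(N+k)^{\overline{n-k}}}{(n-k)!}(-\tau)^{n-k}=n!\,[s^n]H_X(s),$$

where $H_X(s)=(1+s\tau)^{-N}\exp\{sy/(1+s\tau)\}$. By (10), $h_f$ is thus given by (11) with $H_{X_p}(s)$ in place of $\Gamma_m(I+sX_p)$.

For small complex $E$, the Gaussian integral $\mathbb E\,e^{\langle Z,EZ\rangle}=\det(I-VE)^{-N}$ converges locally uniformly. Expanding the determinant as in Section 3.2, and using $\operatorname{Tr}VX=\alpha+\tau$, gives

$$\mathbb E\,H_X(s)H_{X'}(s')=\big\{(1-s\alpha)(1-s'\alpha')-ss'\operatorname{Tr}VXVX'\big\}^{-N}.$$

This is (12) with $\kappa=\operatorname{Tr}\widetilde XD\widetilde X'D$. So $h_f$ has the same mean as $T_f$, and (13) and (14) give the identity in (20). The $k$th trace is at most $\gamma^{2k}\operatorname{Tr}R_k^2\le\gamma^{2k}$, with equality for $d=1$, $A=a$.

*Optimality.* Let $Y$ be unbiased and put $u(Z)=\mathbb E[Y\mid Z]-h_f(Z)$. The integral $\int u(Z)e^{-\operatorname{Tr}PZZ^*}dZ$ converges absolutely for every $P\succ0$, because $P\succeq(1+t)^{-1}I$ for some $t\ge a$. It is analytic in $P$, and unbiasedness makes it vanish on an open set. Hence it vanishes on the whole positive definite cone, together with its derivatives. These derivatives show that $u$ is orthogonal to every polynomial in $ZZ^*$, and $h_f$ is such a polynomial. Thus $\mathbb E_AY^2=\mathbb E_Ah_f^2+\mathbb E_A(Y-h_f)^2$.

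*Minimax risk.* For the densities $\varphi_t$ of $\mathrm{CN}(0,1+t)$ and $0<h<\gamma_t$, direct integration gives $\int\varphi_{t(1+h)}^2/\varphi_t=(1-h^2/\gamma_t^2)^{-1}$. So Lemma 5.1 holds with $\gamma_t^2$ in place of $\gamma_t$. Section 5 now applies with $h_f$ for $T_f$, with $\gamma^2$ for $\gamma$, and with $\varepsilon=h^2(1+h)^{2L}/\gamma^2$. $\square$

In particular, when $\gamma n^2\ll N\ll\gamma^2n^2$ we recover the separation of [14]: $\mathcal R\to0$ and $\mathcal R_H\to1$.

## 7 A worked example

Take one mode with occupation $t$, and $f(z)=z^n$. The decomposition (10) has the single term $X=1$, and $\Gamma_m(1+s)$ is multiplication by $(1+s)^m$. Lemma 3.1 says that on a total count of $m$ photons the estimate is

$$\frac{n!\,m(m-1)\cdots(m-n+1)}{(N)^{\overline n}}.$$

In (12) we have $\alpha=\alpha'=t$ and $\kappa=t(1+t)$, so the relative variance is $\sum_{k\ge1}\beta_k\gamma_t^k$. For $n=2$, $N=1$ and $t=1$ this is $8+4=12$. As a check, a geometric count $K$ of mean one has $j$th factorial moment $j!$. Hence $K(K-1)$ has mean $2$ and second moment $4!+4\cdot3!+2\cdot2!=52$, and $52/4-1=12$.

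Here Step 1 of Section 4 is the familiar power-series proof that the negative binomial family is complete. The general proof is that same argument, with the scalar $q^m$ replaced by the matrix $\Gamma_m(Q)$.
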